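# Linear Programming with Inexact Data: Trading Interval Width for Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear programming problem with interval data, $p$ inexact equations and input length $N$, we ask either to verify that all admissible data yield optimal solutions, or to find data that do not after the intervals are widened $\gamma$ times. We do this deterministically in polynomial time for $\gamma=\max\{1,\varepsilon p\}$ with any fixed $\varepsilon>0$, and in time $2^{O(p^\beta\log^2N)}$, $\beta=\min\{1-\alpha/2,\,2-2\alpha\}<1$, for $\gamma=p^\alpha$ with fixed rational $0<\alpha<1$. The latter task is NP-hard, and under the exponential time hypothesis $\beta$ cannot be taken below $1-\alpha$.

**Keywords**

Linear programming, interval data, approximation, subexponential algorithm

## 1 Introduction

Let $A^I=[A_c-\Delta,A_c+\Delta]$ be an $m\times n$ interval matrix, and let $b^I=[b_c-\delta,b_c+\delta]$ and $c^I$ be interval vectors. For $\rho\ge0$, denote by $F(\rho)$ the family of linear programming (LP) problems

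$$\min\{c^Tx;\ Ax=b,\ x\ge0\} \tag{1.1}$$

whose data lie in these intervals after all radii have been multiplied by $\rho$. Let $P$ be the set of indices of the nonzero rows of $(\Delta,\delta)$, and assume $p=|P|\ge1$.

Whether every member of $F(1)$ has an optimal solution can be decided by $2^p+1$ LP problems (Rohn [15], [16]), and the question is NP-hard [16]. It is observed in [16] that the hardness persists for arbitrarily narrow intervals, since the equations can be rescaled. Rescaling, however, shrinks the errors that the problem can tolerate as much as the given errors. This leads us to ask how much of the work $2^p$ remains necessary when the tolerable errors are $\gamma$ times larger than the given ones. Thus we study the following problem.

*Instance.* $A^I,b^I,c^I$ with rational bounds, of total length $N$.

*Task $W(\gamma)$.* Either assert correctly that every problem in $F(1)$ has an optimal solution, or exhibit a problem in $F(\gamma)$ that has none.

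For an integer $1\le k\le p$, we solve $W(p/k)$ in time $N^{O(k^2\log 2k)}$ (Theorem 1) and in time $N^{O(\sqrt{p(k+\log N)})}$ (Theorem 2). Taking $k$ fixed, or $k=\lceil p^{1-\alpha}\rceil$, gives the bounds in the abstract. In particular, if $N$ is polynomial in $p$, then widening by any fixed power $p^\alpha$ makes the work subexponential in $p$. Theorem 3 gives the lower bounds.

Radii of solvability of linear systems were studied in [11], but we know of no earlier guarantee for $W(\gamma)$ with general radii. The closest results concern regularity of an $m\times m$ interval matrix, which is the special case used in [16]. Rump [17] estimated the radius of regularity within a factor $(3+2\sqrt2)m$ by a spectral bound. Zhang [20] reduced the factor to $m$, which is sharp for that bound; see [10] for special radius matrices. We obtain the factor $2m/k$ in polynomial time for every fixed $k$. Zhang uses Ball's plank theorem [3], which needs central symmetry. Our sets are not symmetric, and the nonsymmetric version of that theorem is Bang's affine plank conjecture (see [2]). Our proofs do not need it.

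Several ingredients are borrowed. Both algorithms linearize products of variables [19], and either round the current point or cut it off [7]. The choice of signs in Theorem 1 is Bang's [4], and its rescaling resembles [13]. Its forecasts use the multiplicative update of [8], in the spirit of scale-invariant learning [14], and enumerating the rounds in which a learner errs is an idea from [5]. Theorem 2 uses a polynomial approximation from [6].

## 2 Main results

**Theorem 1** *For $1\le k\le p$, the task $W(p/k)$ can be solved deterministically in time $N^{O(k^2\log 2k)}$.*

*Proof.* Put $\gamma=p/k$. Parts 0)–2) will also be used for Theorem 2.

0) We may assume that $A_c,\Delta,b_c,\delta$ are integer. Let $\underline c$ be the lower bound of $c^I$. First test the system

$$x\ge0,\qquad (A_c-\Delta)x\le0\le(A_c+\Delta)x,\qquad \underline c^Tx\le-1. \tag{2.1}$$

If $x$ solves it, interpolation in each row gives $A\in A^I$ with $Ax=0$, and we exhibit $(A,b_c,\underline c)$. Otherwise every feasible problem in $F(1)$ has an optimal solution. We also stop if the midpoint problem is infeasible.

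By the Farkas lemma ([16], part 1 of the proof), $F(\rho)$ contains an infeasible problem if and only if

$$A_c^Ty+\rho\Delta^T|y|\ge0,\qquad \rho\delta^T|y|-b_c^Ty>0 \tag{2.2}$$

has a solution. A solution $y$ yields the infeasible data $A_c+\rho T\Delta$, $b_c-\rho T\delta$, where $T=\operatorname{diag}(\operatorname{sgn}y)$. Hence it suffices to find a solution of (2.2) for $\rho=\gamma$ whenever one exists for $\rho=1$. If none is found, we make the assertion.

Suppose, then, that (2.2) is solvable for $\rho=1$. It is linear in each orthant and positively homogeneous. By the standard size bounds [18, Chapter 10], it has an integer solution $y^*$ with

$$\delta^T|y^*|-b_c^Ty^*\ge1,\qquad \max_j|y_j^*|\le R,$$

where $R$ is a computable integer with $\log R=N^{O(1)}$. We fix $y^*$ for the analysis. Since the midpoint problem is feasible, $y^*_j\neq0$ for some $j\in P$.

1) Let $J\subseteq P$, and let $d\in\mathbb Q^J$ have nonzero entries. Define the polyhedral cone $C(J,d)$ as the set of all $(u,v,s)\in\mathbb R^J\times\mathbb R^J\times\mathbb R$ for which some $y\in\mathbb R^m$ satisfies

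$$y_j=u_j/d_j\ \ (j\in J),\qquad y_j=0\ \ (j\in P\setminus J),$$

$$A_c^Ty+\Delta^T\tilde v\ge0,\qquad \delta^T\tilde v-b_c^Ty\ge s.$$

Here $\tilde v_j=v_j/|d_j|$ on $J$, and $\tilde v_j=0$ elsewhere. Write $x_j^*=d_jy_j^*$ for $j\in J$. We use three facts.

(C1) If $w\ge0$ is a number, $wy_j^*=0$ for $j\in P\setminus J$, $v\ge w|x^*|$ and $s\le w$, then $(wx^*,v,s)\in C(J,d)$.

(C2) If $(u,v,s)\in C(J,d)$, $s>0$ and $v\le\gamma|u|$, then the corresponding $y$ solves (2.2) for $\rho=\gamma$.

(C3) Given a rational point $\zeta$ and a rational $\kappa>0$, we can find in polynomial time either a point of $C(J,d)$ within $\kappa$ of $\zeta$ in the maximum norm, together with its $y$, or a linear form $\ell$, nonnegative on $C(J,d)$, with $\|\ell\|_1\le1$ and $\ell(\zeta)<-\kappa$.

The first two follow from $\Delta\ge0$, $\delta\ge0$. The third follows from LP duality.

2) We recall the relaxation method [1]. Let $G\ge2$ be an integer, and let $Q$ be a box of dimension at most $G$ whose bounds are multiples of $1/8$ in $[-G,G]$. Suppose that a procedure, given $z\in Q$, either halts the computation or returns a *cut*, that is, a rational affine function $q$ with $q(z)\le-1/G$ and $\|\nabla q\|_2\le G$. Then after $G^{O(1)}$ calls, at points with entries of length $O(\log G)$, either the procedure has halted or the inequalities $q\ge0$ have no common solution in $Q$.

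Indeed, replace $z$ by the projection of $z+G^{-3}\nabla q$ onto $Q$. The squared distance from any common solution in $Q$ is initially at most $4G^3$, and each step decreases it by at least $G^{-4}$. Rounding to $O(\log G)$ binary places preserves half of this decrease.

3) Put $K=740k$. If $K^2>p$, we use the criterion with $2^p+1$ LP problems. So let $K\le\sqrt p$.

The algorithm will ask questions about $y^*$, and in part 6) we shall enumerate the answers. The run in which all answers are true is called the *true run*. A run proceeds in stages. It maintains a set $J\subseteq P$ and numbers $a_j>0$, initially $J=P$ and $a_j=R^{-2}$. The true run will preserve

$$\sum_{j\in J}a_j(y_j^*)^2\le p,\qquad y_j^*=0\quad(j\in P\setminus J). \tag{2.3}$$

At the start of a stage, choose powers of two $d_j$ with $a_j/4<d_j^2\le a_j$. Then (2.3) gives $\|x^*\|_2^2\le p$. In the true run the stage will either solve (2.2) for $\rho=\gamma$, or deliver $\lambda\in\mathbb Q^J$, $\lambda\ge0$, $\sum_j\lambda_j=1$, with

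$$\sum_{j\in J}\lambda_j(x_j^*)^2<\tfrac18. \tag{2.4}$$

We then multiply each $a_j$, $j\in J$, by $(1+\lambda_j)/(1+\frac1{2p})$, and remove from $J$ all $j$ with $a_j>p$. This preserves (2.3), because $\sum_j\lambda_ja_j(y_j^*)^2\le\frac12$ and $y^*$ is integer.

In every run, a completed stage multiplies $\prod_{j\in P}a_j$ by at least $2/\sqrt e>1.2$, while each $a_j$ stays at most $2p$. We abandon a run when $J=\emptyset$. Thus there are $O(p\log (2pR))$ stages.

4) We describe a stage. Its points are pairs $z=(\mu,M)$, where $\mu\in\mathbb R^J$ and $M$ is a symmetric $J\times J$ matrix. For a polynomial $q(x)$ of degree at most two, let $Eq$ be obtained by substituting $\mu_i$ for $x_i$ and $M_{ij}$ for $x_ix_j$. This is an affine function of $z$, and at $z^*=(x^*,x^*x^{*T})$ it equals $q(x^*)$. By returning $q$ we mean returning this function.

Let $Q_0$ be the box where all entries lie in $[-p,p]$, so that $z^*\in Q_0$ in the true run. Let $Q$ be its part where $M_{ii}\ge\frac18$ for all $i$. We apply part 2) to $Q$ with the following procedure.

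Given $(\mu,M)\in Q$, put $H=M-\mu\mu^T$. Start from any $\sigma\in\{\pm1\}^J$, and change single signs as long as a change increases $4\mu^T\sigma+\frac K{2p}\sigma^TH\sigma$ by more than $\frac K{40p}$. This takes $p^{O(1)}$ steps. For the final $\sigma$ put

$$w(x)=4+\tfrac Kp\,\sigma^T(x-\mu),\qquad u=E\big(w(x)x\big)=4\mu+\tfrac KpH\sigma.$$

The stopping rule gives

$$\sigma_iu_i\ge\tfrac Kp\big(H_{ii}-\tfrac1{80}\big)\qquad(i\in J). \tag{2.5}$$

Next take the *forecast* $f\in\mathbb Q^J$ defined in part 5), and ask whether

$$|\sigma^T(x^*-f)|\le p/K. \tag{2.6}$$

A negative answer also specifies $g\in\{\sigma,-\sigma\}$ with $g^T(x^*-f)>p/K$. In that case we correct the forecast as in part 5) and ask again. After a positive answer, we execute the first applicable case below.

(a) If $|\sigma^T(\mu-f)|>2p/K$, return $q=1\pm\frac Kp\sigma^T(x-f)$, with the sign for which $Eq<-1$. By (2.6), $q(x^*)\ge0$.

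In the remaining cases, (2.6) implies $|w(x^*)-4|\le3$.

(b) If $H_{ii}<\mu_i^2/4$ and $|u_i|<|\mu_i|$ for some $i$, return

$$q=\mu_i\,(w(x)-4)(x_i-\mu_i)+\tfrac34\mu_i^2+3(x_i-\mu_i)^2.$$

The inequality of arithmetic and geometric means gives $q(x^*)\ge0$. Since $\mu_i^2>\frac45M_{ii}\ge\frac1{10}$,

$$Eq=\mu_i(u_i-4\mu_i)+\tfrac34\mu_i^2+3H_{ii}<-\tfrac32\mu_i^2<-\tfrac3{20}.$$

(c) Otherwise we have

$$|u_i|\ge\frac{KM_{ii}}{10p}\qquad(i\in J). \tag{2.7}$$

Indeed, if $H_{ii}\ge\mu_i^2/4$, then $H_{ii}\ge M_{ii}/5\ge\frac1{40}$, and (2.5) applies. If not, then $|u_i|\ge|\mu_i|\ge(4M_{ii}/5)^{1/2}$, and we use $M_{ii}\le p$ and $K\le\sqrt p$.

Put $v_i=4(1+M_{ii})\le36M_{ii}$, and apply (C3) to $(u,v,1)$ with $\kappa=K/(160p)$. If a point $(u',v',s')$ is found, then

$$s'>0,\qquad |u_i'|\ge\frac{KM_{ii}}{20p},\qquad v_i'\le37M_{ii}\le\gamma|u_i'|,$$

and we halt by (C2). If a form $\ell$ is found, return

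$$q=\ell\big(w(x)x,\ (4+4x_i^2)_{i\in J},\ 1\big).$$

Then $Eq<-\kappa$. Also $q(x^*)\ge0$ by (C1), since $1\le w(x^*)\le7$ and $7|t|\le4+4t^2$ for all real $t$.

These cuts satisfy the assumptions of part 2) with $G=p^{O(1)}$. Suppose that the procedure does not halt. If the cuts have no common solution in $Q_0$, abandon the run. Otherwise the maximum of $\min_iM_{ii}$ over their solutions in $Q_0$ is less than $\frac18$. The dual LP problem supplies $\lambda\ge0$, $\sum_i\lambda_i=1$, such that $\sum_i\lambda_iM_{ii}<\frac18$ for all these solutions. In the true run $z^*$ is one of them, which proves (2.4).

5) Put

$$\eta=\frac1{8K},\qquad \beta_0=2\lceil\log_2(8K)\rceil,\qquad B=\beta_0\eta^{-2}.$$

We define forecasts for which the true run makes fewer than $B$ corrections in all its stages together. Any run is abandoned after $B$ corrections.

Let $U=\{\pm(1+\eta)^l;\ l=0,1,\dots\}$. Call $t\in U$ *active* for $j\in J$ if $\eta\le|d_jt|\le1/(2\eta)$. At any time at most $10\eta^{-2}$ numbers are active for a given $j$. We keep weights $W_j(t)$, initially all equal to 1, and store only those that have changed. Put

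$$S_0=1+10B\eta^{-2},\qquad S_j=S_0+\sum_{t\in U}(W_j(t)-1),\qquad f_j=\frac1{S_j}\sum_{t\text{ active}}W_j(t)\,d_jt.$$

A correction with vector $g$ multiplies each active weight $W_j(t)$ by $1+\eta g_jd_jt\in[\frac12,\frac32]$. Therefore it multiplies $S_j$ by $1+\eta g_jf_j$. During $B$ corrections at most $S_0-1$ weights change for each $j$, so $S_j\ge\max\{1,W_j(t)\}$ for all $t$.

Suppose that the true run makes $B$ corrections. If $y_j^*\ne0$, choose $t_j\in U$ of the same sign with $|t_j|\le|y_j^*|<(1+\eta)|t_j|$. At a correction put $r=g_jd_jt_j$. Then $\ln W_j(t_j)$ changes by at least

$$\eta r-2\eta^2r^2-\eta^2.$$

For active $t_j$ this follows from $\ln(1+s)\ge s-s^2$, valid for $|s|\le\frac12$. For inactive $t_j$ the expression is nonpositive, since $|r|<\eta$ or $|r|>1/(2\eta)$. Moreover, $|r|\le|x_j^*|$ and $r\ge g_jx_j^*-\eta|x_j^*|$. Summing over the corrections at which $j\in J$, we obtain for the final value of $S_j$

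$$\sum\Big(\eta g_jx_j^*-\eta^2\big(2(x_j^*)^2+|x_j^*|+1\big)\Big)\le\ln S_j\le\ln S_0+\sum\eta g_jf_j.$$

This holds for $y_j^*=0$ too, since $S_j\ge1$.

Now sum over $j$. At each correction we have $\|x^*\|_2^2\le p$, hence $\|x^*\|_1\le p$, and also $g^T(x^*-f)>8\eta p$. It follows that $8\eta^2Bp<p\ln S_0+4\eta^2Bp$, that is,

$$4\beta_0<\ln(1+10\beta_0\eta^{-4}).$$

This is impossible, because $e^{2\beta_0}\ge\eta^{-4}$ and $e^{2\beta_0}\ge11\beta_0$.

6) Each run takes time $N^{O(1)}$, with an exponent independent of $k$. Indeed, $K$, $B$, the number of stages and the numbers $|\log d_j|$ are polynomially bounded. Hence so are the lengths of the weights, forecasts, cuts and vectors $\lambda$, and then of the $a_j$.

A run is determined by the positions and signs of its at most $B$ negative answers. We execute all these $N^{O(B)}=N^{O(k^2\log2k)}$ runs. A vector found in any of them solves (2.2) for $\rho=\gamma$, by (C2). The true run is among them. It is never abandoned, by parts 4) and 5) and because (2.3) excludes $J=\emptyset$. Hence it finds a solution. ∎

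The bound of Theorem 1 gives no improvement over $2^p$ when $\gamma\le\sqrt p$. The next theorem covers smaller factors.

**Theorem 2** *For $1\le k\le p$, the task $W(p/k)$ can be solved deterministically in time $N^{O(D)}$, where $D=\sqrt{p(k+\log N)}$.*

*Proof.* 0) We keep parts 0)–2) of the previous proof. If $12k>p$, we use the criterion with $2^p+1$ LP problems. Otherwise put $\theta=12k/p\le1$, so that $\gamma=12/\theta$, and define

$$\psi(t)=4\min\{1,t\}-2t-3,\qquad h(x)=\exp\big(\theta(x+\psi(|x|))\big).$$

Since $x+\psi(|x|)\le\min\{0,1-|x|\}$, we have $0<h(x)\le1$ and $\theta|x|h(x)\le1$. For $|x|\le1$ we have $h(x)\ge e^{-3\theta}$. The algorithm will never evaluate $h$.

1) We prove that every real $x$ satisfies

$$\Big(x-\frac{|x|}\gamma\Big)h(x)\ \ge\ \frac{h(x)-h(-x)}{2\theta}+\frac{h(x)-h(2x)}{12}. \tag{2.8}$$

Put $t=|x|$. As $h(-x)=e^{-2\theta x}h(x)$, the claim is equivalent to

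$$\big(e^{-2\theta x}-1+2\theta x\big)+\frac\theta6\Big(\frac{h(2x)}{h(x)}-1\Big)\ge\frac{\theta^2t}6.$$

The first bracket is nonnegative. For $t\ge\frac12$ it is at least $\frac23\theta^2t$, because $e^s-1-s\ge\frac13|s|\min\{1,|s|\}$. The second bracket is at least $\theta(x+\psi(2t)-\psi(t))$. This is at least $\theta t$ for $t\le\frac12$, and at least $-3\theta t$ for all $t$. Thus (2.8) follows.

If $\theta t\ge1$, then $-1\ge-3\theta t$, so (2.8) remains true with $h(2x)$ replaced by 0.

2) Let $L=\lceil\log_2(pR)\rceil$ and

$$\mathcal D=\{\pm2^l/R;\ l=0,\dots,L\}\cup\{\infty\}.$$

We agree that doubling $\pm2^L/R$ gives $\infty$. For finite $a\in\mathcal D$ put $h_a(t)=h(at)$. Put $h_\infty(0)=h(0)$, and $h_\infty(t)=0$ for $t\ne0$. For $d\in\mathcal D^P$ let

$$J=\{j;\ d_j\ne\infty\},\qquad w(d)=\prod_{j\in P}h_{d_j}(y_j^*).$$

For $i\in J$, let $d^{-i}$ and $d^{+i}$ arise from $d$ by negating and by doubling $d_i$, respectively. Part 1) gives

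$$w(d)x_i^*-\frac{w(d)|x_i^*|}\gamma\ \ge\ \frac{w(d)-w(d^{-i})}{2\theta}+\frac{w(d)-w(d^{+i})}{12}. \tag{2.9}$$

When $|d_i|=2^L/R$, we use here that either $y_i^*=0$ or $\theta|x_i^*|\ge1$.

Since $w(d)y_j^*=0$ for $j\in P\setminus J$, (C1) gives

$$\big(w(d)x^*,\ w(d)|x^*|,\ w(d)\big)\in C(J,d). \tag{2.10}$$

Finally, for $d^0=(1/R,\dots,1/R)$ we have $w(d^0)\ge e^{-36k}\ge\omega$, where $\omega=2^{-60k}$.

3) We approximate all these products by linear forms in one unknown vector. Put

$$\tau=\frac\omega{2p(L+1)},\qquad \kappa=\frac{\theta\tau}{200},\qquad \xi=\frac{\theta\kappa}2.$$

By [6], for $0<\xi\le\frac13$ there is a polynomial $\pi$ of degree $O(\sqrt{p\log(1/\xi)})$ such that

$$|\pi(t_1,\dots,t_p)-t_1\cdots t_p|\le\xi\quad\text{on }\{0,1\}^p.$$

In our case the degree is $O(D)$. We may take $\pi$ multilinear and symmetric, $\pi=\sum_Sc_{|S|}\prod_{j\in S}t_j$. Multilinearity extends the estimate to $[0,1]^p$. Such a $\pi$ of least degree can be computed by linear programming, since its value at a 0–1 point with $s$ ones is $\sum_rc_r\binom sr$. The coefficient $c_r$ is an $r$th difference of these values, so $|c_r|\le2^{r+1}$.

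Let $\mathcal H$ consist of the functions $h_a$ and, for finite $a$, the two functions $\theta\max\{\pm at,0\}h(at)$. These are $O(L)$ functions with values in $[0,1]$. Let $z^*$ be the vector of all products $\prod_{j\in S}\varphi_j(y_j^*)$ with $S\subseteq P$, $|S|\le\deg\pi$ and $\varphi_j\in\mathcal H$. It lies in a unit cube $Q$ of dimension $N^{O(D)}$.

The number $w(d)$ is a product of $p$ values of functions from $\mathcal H$. The numbers $\theta w(d)x_i^*$ and $\theta w(d)|x_i^*|$ are the difference and the sum of two such products. Replacing each product by $\pi$, we obtain explicit linear forms $\Phi(d)$, $u_i(d)$, $v_i(d)$ in $z\in Q$, of norm $N^{O(D)}$. At $z^*$ they are within $\kappa$ of $w(d)$, $w(d)x_i^*$, $w(d)|x_i^*|$, respectively. By part 2), $z^*$ therefore satisfies

$$\Phi(d^0)\ge\omega-\kappa, \tag{2.11}$$

$$u_i(d)-\frac{v_i(d)}\gamma\ \ge\ \frac{\Phi(d)-\Phi(d^{-i})}{2\theta}+\frac{\Phi(d)-\Phi(d^{+i})}{12}-\frac{3\kappa}\theta. \tag{2.12}$$

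4) We apply the relaxation method to $Q$. Given $z$, return (2.11) as a cut if it is violated by more than $\kappa$. Otherwise start from $d=d^0$, and make the following moves for $i\in J$ as long as one is possible:

$$d\to d^{+i}\ \text{ if }\ \Phi(d^{+i})\ge\Phi(d)-\tau,\qquad d\to d^{-i}\ \text{ if }\ \Phi(d^{-i})\ge\Phi(d)+\frac{\theta\tau}{12}.$$

There are at most $p(L+1)$ moves of the first kind, and together they lose at most $\omega/2$. Since $|\Phi|$ and $1/(\theta\tau)$ are bounded by $N^{O(D)}$, the process ends after $N^{O(D)}$ moves. The final $d$ satisfies $\Phi(d)\ge\omega/2-2\kappa$.

If (2.12) is violated by more than $\kappa$ for this $d$ and some $i\in J$, return it as a cut. Otherwise the stopping rule gives

$$u_i(d)-\frac{v_i(d)}\gamma\ge\frac\tau{24}-\frac{4\kappa}\theta\qquad(i\in J).$$

Apply (C3) to $(u(d),v(d),\Phi(d))$ with tolerance $2\kappa$. If a form $\ell$ is found, return the cut $\ell(u(d),v(d),\Phi(d))+\kappa$, which is nonnegative at $z^*$ by (2.10). If a point $(u',v',s')$ is found, then

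$$s'\ge\frac\omega2-4\kappa>0,\qquad u_i'-\frac{v_i'}\gamma\ge\frac\tau{24}-\frac{8\kappa}\theta>0,$$

and we halt by (C2).

Here $G=N^{O(D)}$, and $z^*\in Q$ satisfies all the cuts. Hence the procedure halts within time $N^{O(D)}$. ∎

Let $r^*$ be the supremum of all $\rho\ge0$ for which every problem in $F(\rho)$ has an optimal solution, with $r^*=0$ if there is no such $\rho$.

**Corollary** *Within either of the above time bounds, one can recognize the cases $r^*=0$ and $r^*=\infty$, and otherwise compute $\rho$ with $\rho\le r^*\le(2p/k)\rho$. The same holds, with $p=m$, for the radius of regularity of an $m\times m$ rational matrix with respect to any nonnegative rational radius matrix.*

*Proof.* Whether $F(\rho)$ contains a problem without an optimal solution is determined by (2.1) with scaled radii, and by (2.2) in the individual orthants. Solvability of these linear systems depends only on the signs of the minors of their augmented matrices. After clearing denominators, the minors are polynomials in $\rho$ with integer coefficients of polynomial length. By Cauchy's root bound, $r^*$ is $0$, $\infty$, or lies in $[2^{-l},2^l]$ for a computable $l=N^{O(1)}$.

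Solve $W(p/k)$ with the radii multiplied by $\rho=2^i$, for $|i|\le l+\lceil\log_2p\rceil+1$. An assertion gives $r^*\ge\rho$, and an exhibited problem gives $r^*\le\rho p/k$. Thus an exhibited problem at the least $\rho$ means $r^*=0$, and an assertion at the greatest means $r^*=\infty$. Otherwise an assertion at some $\rho$ is followed by an exhibited problem at $2\rho$. The last claim follows from the reduction (2.5)–(2.8) of [16], which has $p=m$. ∎

A simple reduction shows the limits of these results. A related hardness theorem for the real structured singular value is due to Fu [9]. The exponential time hypothesis (ETH) [12] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 3** *For each fixed rational $0<\alpha<1$, the task $W(p^\alpha)$ is NP-hard. Under ETH it cannot be solved in time $2^{o(p^{1-\alpha})}N^{O(1)}$.*

*Proof.* 1) Given a 3-SAT formula with $\nu$ variables, put $g=\lceil(3\nu)^{\alpha/(1-\alpha)}\rceil$. Take the exact objective $c=(1,\dots,1)^T$. We specify the other data through (2.2). The components of $y$ are $y_0$, $t_i$ and $s_{ij}$, where $1\le i\le\nu$ and $g\le j\le3g$. The strict inequality is $y_0>0$. The columns express

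$$s_{ij}=t_i-\frac j{4g}\,y_0,\qquad \rho|s_{ij}|\ge\frac{y_0}4,$$

with two columns for each equation. For each clause, one more column requires the values of its literals to sum to at least $y_0$. Here the $i$th variable has value $t_i$ and its negation has value $y_0-t_i$.

Only the rows belonging to the $s_{ij}$ are inexact. Thus $p=(2g+1)\nu$, which gives $p^\alpha\le g$ and $p^{1-\alpha}=O(\nu)$.

2) Normalize $y_0=1$. A satisfying assignment $t\in\{0,1\}^\nu$ gives a solution of (2.2) for $\rho=1$. Conversely, a solution for $\rho=g$ satisfies $|t_i-\frac j{4g}|\ge\frac1{4g}$ for all $i,j$, so that $t_i\notin[\frac14,\frac34]$. Each clause has a literal of value at least $\frac13$, hence greater than $\frac34$. Setting the $i$th variable true exactly when $t_i>\frac34$ satisfies the formula.

Therefore an algorithm for $W(p^\alpha)$ exhibits a problem if and only if the formula is satisfiable. Both claims follow. ∎

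## 3 Concluding remarks

The absolute width of the intervals does not affect the difficulty of the problem in [16], but the margin between the given and the tolerable errors does. For inputs of length polynomial in $p$, a margin $p^\alpha$ reduces the logarithm of the running time from order $p$ to order $p^{\min\{1-\alpha/2,\,2-2\alpha\}}$, up to logarithmic factors. Under ETH the exponent cannot be reduced below $1-\alpha$. So the best exponent is determined within a factor of two for every $\alpha$, and the ratio of our two bounds tends to 1 as $\alpha\to0$.

We have not determined the exponent exactly, and we do not know whether some factor $\gamma=o(p)$ can be achieved in polynomial time. The constants in our proofs are large, so for small $p$ the criterion of [15] remains the practical method.
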